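\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Kf}{\mathbf{K}}
\newcommand{\one}{\boldsymbol{1}}

\title[Stabilizability of a Burgers-Huxley equation with memory]
{A short proof of local feedback stabilizability of a generalized
Burgers-Huxley equation with memory around a small steady state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the generalized Burgers-Huxley equation with memory kernel
$e^{-\lambda t}$ in a bounded $C^2$ domain of $\mathbb{R}^d$, $d\le 3$, with
nonlinearity exponent $\delta\in\mathbb{N}$ ($\delta\le2$ if $d=3$). Akram, Bag
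and Mohan showed that a feedback acting in an arbitrary non-empty open subset
stabilizes every steady state that is small in $H^2$, locally in $H^1_0$ and at
any rate $\nu<\lambda$. We deduce their theorem from one energy inequality. The
feedback is a multiple of the projection onto finitely many Dirichlet
eigenfunctions, and the multiplier is of the type used by Xiang for the heat
equation. Semigroups, the spectrum of the coupled system, Riccati equations and
fixed point arguments are not needed. The pointwise decay estimate is obtained
at the endpoint $\nu=\lambda$ as well.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Burgers-Huxley equation; Exponential memory;
Explicit feedback; Interior control; Lyapunov functional.\\
\noindent\textbf{MSC Classification (2020).} 93D15 $\cdot$ 93C20 $\cdot$ 35R09
$\cdot$ 35K58

\section{Introduction}
The \emph{generalized Burgers-Huxley equation (GBHE)} combines diffusion with a
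nonlinear convection and a polynomial reaction. This article gives a short,
self-contained proof of the main result of Akram, Bag and Mohan
\cite[Theorems 5.5 and 5.6]{ABM} on the stabilization of the GBHE with memory.

\subsection{Model problem}
Fix a bounded connected open set $\Omega\subset\mathbb{R}^d$, $d\in\{1,2,3\}$,
whose boundary $\Gamma$ is of class $C^2$, and a non-empty open set
$\Oc\subset\Omega$ with characteristic function $\chi$. Writing
$\one=(1,\dots,1)\in\mathbb{R}^d$, the controlled equation is
\begin{equation}\label{eq:GBHE}
\left\{
\begin{aligned}
&y_t-\eta\Delta y+\alpha y^\delta\nabla y\cdot\one
-\kappa\int_0^te^{-\lambda(t-s)}\Delta y(s)\,ds\\
&\qquad=\beta y(1-y^\delta)(y^\delta-\gamma)+f_\infty+\chi u
\quad\text{in }\Omega\times(0,\infty),\\
&y=0\ \text{ on }\Gamma\times(0,\infty),\qquad y(0)=y_0\ \text{ in }\Omega.
\end{aligned}\right.
\end{equation}
Here $u$ is the control, and the standing assumptions are those of \cite{ABM}:
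\begin{itemize}
\item $\alpha,\beta,\eta,\kappa,\lambda>0$ and $\gamma\in(0,1)$;
\item $\delta$ is a positive integer, and $\delta\le2$ if $d=3$;
\item $f_\infty\in L^2(\Omega)$ and $y_0\in H^1_0(\Omega)$.
\end{itemize}
We collect the nonlinear terms in the factorized form
\[
F(y):=y^\delta G(y),\qquad
G(y):=\alpha\nabla y\cdot\one+\beta y^{\delta+1}-\beta(1+\gamma)y .
\]
A \emph{steady state} is a function $y_\infty\in H^2(\Omega)\cap H^1_0(\Omega)$
satisfying
\begin{equation}\label{eq:steady}
-\Big(\eta+\frac\kappa\lambda\Big)\Delta y_\infty+\beta\gamma y_\infty
+F(y_\infty)=f_\infty .
\end{equation}
The goal is a feedback law under which $y(t)\to y_\infty$ exponentially,
provided that $\|y_\infty\|_{H^2(\Omega)}$ and
$\|y_0-y_\infty\|_{H^1_0(\Omega)}$ are small.

\subsection{Literature survey}
To our knowledge, the proof in \cite{ABM} is the only earlier one. It builds on
the treatment of the Burgers equation with memory by Akram and Mitra \cite{AM};
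see \cite{ABM-NS} for the Navier-Stokes equations. The linear part is written as
a coupled system, whose generator is shown to be analytic and to have a Riesz
basis of eigenfunctions. A Hautus test and an algebraic Riccati equation produce
the feedback. Regularity estimates and a contraction argument then handle the
nonlinear terms.

The closest work in method is that of Xiang \cite[Sections 2.3 and 2.4]{X1} on
the heat equation, itself inspired by Coron and Tr\'elat \cite{CT}. The form of
our feedback is taken from \cite{X1}, and so is the idea of an $H^1_0$ Lyapunov
functional with a large weight on the low modes. The method was applied to the
Navier-Stokes equations in \cite{X2}. For linear parabolic equations with
memory, Khan, Mahajan and Rodrigues \cite{KMR} reached the decay rate of the
kernel by an energy argument based on its positivity. Their actuators are spread
over the whole domain, whereas here $\Oc$ is prescribed. Lyapunov functionals
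are also used in \cite{SK} for boundary control of the Burgers equation with
memory, and in \cite{PBB} for the one-dimensional GBHE without memory.

\subsection{Methodology, contributions and novelty}
Let $A=-\Delta$ be the Dirichlet Laplacian, and set
\[
z(t):=\int_0^te^{-\lambda(t-s)}y(s)\,ds,\qquad w:=y-y_\infty,\qquad
\zeta:=z-\frac{y_\infty}{\lambda},\qquad R(w):=F(w+y_\infty)-F(y_\infty).
\]
Since $z_t+\lambda z=y$, subtracting \eqref{eq:steady} shows that
\eqref{eq:GBHE} is equivalent to
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
&w_t+\eta Aw+\kappa A\zeta+\beta\gamma w+R(w)=\chi u, && w(0)=y_0-y_\infty,\\
&\zeta_t+\lambda\zeta=w, && \zeta(0)=-y_\infty/\lambda .
\end{aligned}\right.
\end{equation}
The memory variable used in \cite{ABM} is instead
\begin{equation}\label{eq:v}
v(t):=\int_0^te^{-\lambda(t-s)}w(s)\,ds
=\zeta(t)+e^{-\lambda t}\frac{y_\infty}{\lambda}.
\end{equation}
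Three observations shorten the proof.
\begin{itemize}
\item In terms of $\zeta$ the system is autonomous. The source term
$\frac\kappa\lambda e^{-\lambda t}\Delta y_\infty$ of \cite{ABM} has become an
initial value.
\item Xiang's multiplier commutes with $A$. Tested against it, the memory term
is an exact derivative plus a damping term of rate $\lambda$. Hence a feedback
designed for the heat equation works, and the coupled operator need not be
studied.
\item The factorization $F(y)=y^\delta G(y)$ reduces the nonlinear estimates to
a single form of Agmon's inequality, including in the critical case $d=3$,
$\delta=2$.
\end{itemize}
The outcome is Theorem \ref{th:main}. Under the smallness assumptions above, one
explicit finite-rank feedback, which does not involve the past of $y$, serves
for all $\nu<\lambda$ and gives pointwise decay at the rate $\lambda$ itself.
The other results of \cite{ABM} (well-posedness for large data, and rates above
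$\lambda$ when $y_\infty=0$) are neither used nor reproved.

\subsection{Preliminaries and notations}
We write $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm
$\|\cdot\|$. The spaces $V=H^1_0(\Omega)$ and $D(A)=H^2(\Omega)\cap V$ carry the
norms $\|w\|_1=\|\nabla w\|$ and $\|w\|_2=\|Aw\|$, the latter being equivalent
to the $H^2$ norm. Let $\{\phi_j\}$ be an orthonormal basis of $H$ with
$A\phi_j=\Lambda_j\phi_j$ and $0<\Lambda_1\le\Lambda_2\le\cdots\to\infty$. The
orthogonal projection onto $H_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$ is
denoted by $P_n$. Unless otherwise indicated, constants depend only on
$\Omega$, $\Oc$ and $\alpha,\beta,\gamma,\delta,\eta,\kappa,\lambda$.

We use the Sobolev embeddings
$V\hookrightarrow L^{6}(\Omega)\cap L^{2\delta+2}(\Omega)$ and
$D(A)\hookrightarrow L^\infty(\Omega)$, together with
\begin{equation}\label{eq:agmon}
\|w\|_{L^\infty}^\delta\le C\|w\|_1^{\delta-1}\|w\|_2,\qquad w\in D(A).
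\end{equation}
For $d=3$, $\delta=2$, this is Agmon's inequality \cite{Ag}. In all other cases
$1+1/\delta>d/2$, and it follows from
$H^{1+1/\delta}(\Omega)\hookrightarrow L^\infty(\Omega)$ by interpolation
between $H^1$ and $H^2$.

For $0<T<\infty$, the space $W_T:=L^2(0,T;D(A))\cap H^1(0,T;H)$ embeds
continuously in $C([0,T];V)$ \cite{LM} and compactly in $L^2(0,T;V)$ (the
Aubin-Lions lemma, see \cite{Si}). A \emph{strong solution} of \eqref{eq:GBHE}
is a function that lies in $W_T$ for every $T$, takes the value $y_0$ at $t=0$,
and satisfies the equation almost everywhere.

\subsection{Organization}
Section \ref{sec:principal} defines the feedback and the multiplier. Section
\ref{sec:strong} contains the nonlinear estimate and the uniqueness of strong
solutions. The theorem is stated and proved in Section \ref{sec:stab}. Appendix
\ref{app}, which that proof does not use, gives a variant of the feedback that
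requires no knowledge of $y_\infty$.

\section{Principal operator}\label{sec:principal}
Fix $N\ge1$ with $\eta\Lambda_{N+1}\ge4\lambda$ and put $P=P_N$. Each $\phi_j$
is real analytic in $\Omega$, because $\phi_j(x)e^{\sqrt{\Lambda_j}\,s}$ is
harmonic in $(x,s)$. As $\Omega$ is connected, an element of $H_N$ that vanishes
on $\Oc$ is zero. Since $H_N$ has finite dimension, there is $\sigma>0$ such
that
\begin{equation}\label{eq:uc}
\|\chi p\|^2\ge\sigma\|p\|^2\qquad\text{for all }p\in H_N .
\end{equation}
We define
\begin{equation}\label{eq:S}
k:=\frac{2\lambda}{\sigma},\qquad m:=\frac k\eta,\qquad S:=mP+A(I-P).
\end{equation}
The feedback will be $u=-kPw$ and the multiplier will be $Sw$. We have
$S\phi_j=s_j\phi_j$, where $s_j>0$ for all $j$ and $s_j=\Lambda_j$ for $j>N$.
Thus $(\cdot,S\cdot)$ and $(A\cdot,S\cdot)$ are symmetric forms on $D(A)$, and
\begin{equation}\label{eq:equiv}
(w,Sw)\asymp\|w\|_1^2,\qquad (Aw,Sw)\asymp\|Sw\|^2\asymp\|w\|_2^2,
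\end{equation}
where $\asymp$ means that each side is bounded by a constant times the other.
The next inequality, a variant of the computation in \cite[Section 2.4]{X1}, is
all the control theory that we need.

\begin{Proposition}\label{pr:coercive}
There is $c_0>0$ such that, for all $w\in D(A)$,
\[
(\eta Aw+k\chi Pw,\,Sw)\ge\lambda(w,Sw)+c_0\|w\|_2^2 .
\]
\end{Proposition}

\begin{proof}
Let $p=Pw$ and $q=w-p$. Young's inequality, the relation $k^2/\eta=km$ and
\eqref{eq:uc} give
\[
k(\chi p,Sw)=km\|\chi p\|^2+k(\chi p,Aq)
\ge\frac{km}{2}\|\chi p\|^2-\frac\eta2\|Aq\|^2
\ge\lambda m\|p\|^2-\frac\eta2\|Aq\|^2 .
\]
By the choice of $N$,
\[
\lambda(w,Sw)=\lambda m\|p\|^2+\lambda(q,Aq)
\le\lambda m\|p\|^2+\frac\eta4\|Aq\|^2 .
\]
Since $\|Aq\|^2\le(Aw,Sw)$, it follows that
$(\eta Aw+k\chi p,Sw)-\lambda(w,Sw)\ge\frac\eta4(Aw,Sw)$. Now apply
\eqref{eq:equiv}.
\end{proof}

\section{Strong solution}\label{sec:strong}
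We first show that $R$ is a small perturbation of the diffusion.

\begin{Proposition}\label{pr:R}
If $w,y_\infty\in D(A)$ satisfy $\|w\|_1\le1$ and $\|y_\infty\|_{H^2}\le1$, then
\[
\|R(w)\|\le C\big(\|w\|_1+\|y_\infty\|_{H^2}\big)\|w\|_2 .
\]
\end{Proposition}

\begin{proof}
By H\"older's inequality and $V\hookrightarrow L^{2\delta+2}(\Omega)$, the map
$G:V\to H$ is Lipschitz on bounded sets. Also $G(0)=0$. With $y=w+y_\infty$,
write
\begin{equation}\label{eq:split}
R(w)=(y^\delta-y_\infty^\delta)\,G(y)+y_\infty^\delta\big(G(y)-G(y_\infty)\big).
\end{equation}
In the first term, $\|G(y)\|\le C(\|w\|_1+\|y_\infty\|_{H^2})$ and, by
\eqref{eq:agmon},
\[
\|y^\delta-y_\infty^\delta\|_{L^\infty}
\le C\big(\|w\|_{L^\infty}+\|w\|_{L^\infty}^\delta\big)\le C\|w\|_2 .
\]
The norm of the second term is at most
$C\|y_\infty\|_{L^\infty}^\delta\|w\|_1\le C\|y_\infty\|_{H^2}\|w\|_2$.
\end{proof}

Uniqueness requires no smallness. We state it for any linear operator $\Kf$ on
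$L^2_{\rm loc}([0,\infty);H)$ such that
\begin{equation}\label{eq:causal}
\|\Kf\psi\|_{L^2(0,t;H)}\le C_{\Kf}\|\psi\|_{L^2(0,t;H)}
\qquad\text{for all }\psi\text{ and all }t>0 .
\end{equation}
The operator $\Kf=-k\chi P$ is an example.

\begin{Proposition}\label{pr:unique}
Let $\Kf$ satisfy \eqref{eq:causal} and let $g\in H$. Then \eqref{eq:GBHE}, with
$\chi u$ replaced by $\Kf y+g$, has at most one strong solution.
\end{Proposition}

\begin{proof}
Let $y_1,y_2$ be strong solutions, $\psi=y_1-y_2$ and
$M(t)=\max_i\|y_i(t)\|_{L^\infty}$. By \eqref{eq:agmon},
$M^{2\delta}\in L^1(0,T)$ for every $T$. Writing
$y_i^\delta\nabla y_i=\nabla(y_i^{\delta+1})/(\delta+1)$, integrating this term
by parts and using the mean value theorem, we get
\[
|(F(y_1)-F(y_2),\psi)|\le CM^\delta\|\psi\|\|\psi\|_1
+C(M^\delta+M^{2\delta})\|\psi\|^2
\le\eta\|\psi\|_1^2+C(1+M^{2\delta})\|\psi\|^2 .
\]
The function $\Psi(t)=\int_0^te^{-\lambda(t-s)}\psi(s)\,ds$ satisfies
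$\int_0^t(A\Psi,\psi)\,ds=\frac12\|\Psi(t)\|_1^2+\lambda\int_0^t\|\Psi\|_1^2\,ds\ge0$.
Testing the equation for $\psi$ with $\psi$ therefore yields
\[
\frac12\|\psi(t)\|^2\le\int_0^t\big(C_{\Kf}+C(1+M^{2\delta})\big)\|\psi\|^2\,ds,
\]
and $\psi=0$ by Gronwall's inequality.
\end{proof}

\section{Stabilizability around a non-constant steady state}\label{sec:stab}
As in \cite{ABM}, let
\[
D:=L^2(0,\infty;H^2(\Omega))\cap L^\infty(0,\infty;V)\cap H^1(0,\infty;H)
\cap L^{2(\delta+1)}(0,\infty;L^{6(\delta+1)}(\Omega)),
\]
where $\|\cdot\|_D^2$ is the sum of the squares of the four norms.

\begin{Theorem}\label{th:main}
Under the standing assumptions, let $P$ and $k$ be as in Section
\ref{sec:principal}. There are $\varepsilon_0,C>0$ with the following property.
If $y_\infty$ is a steady state and
\[
\varepsilon:=\|y_\infty\|_{H^2(\Omega)}+\|y_0-y_\infty\|_{H^1_0(\Omega)}
\le\varepsilon_0,
\]
then \eqref{eq:GBHE} with the feedback $u=-kP(y-y_\infty)$ has a unique strong
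solution $y$. The functions $w=y-y_\infty$ and $v$, given by \eqref{eq:v},
satisfy
\begin{equation}\label{eq:decay}
\|w(t)\|_{H^1_0(\Omega)}+\|v(t)\|_{H^2(\Omega)}\le C\varepsilon e^{-\lambda t}
\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, for each $\nu\in(0,\lambda)$ there is $C_\nu>0$, independent of $y_0$
and $y_\infty$, such that $\widetilde w=e^{\nu t}w$ and
$\widetilde v=e^{\nu t}v$ satisfy
\begin{equation}\label{eq:norms}
\|\widetilde w\|_D+\|\widetilde v\|_{H^1(0,\infty;H^2(\Omega))}
\le C_\nu\varepsilon .
\end{equation}
\end{Theorem}

\begin{proof}
Uniqueness follows from Proposition \ref{pr:unique}. We construct the solution
by the Galerkin method.

\medskip
\noindent\textbf{Step 1.} (Energy inequality). For $n\ge N$, apply $P_n$ to the
equations and to the initial data in \eqref{eq:sys}, with $u=-kPw$. This gives a
polynomial system of ordinary differential equations for
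$(w_n,\zeta_n)\in H_n\times H_n$. In this step we omit the index $n$. Set
\[
E:=(w,Sw)+\kappa(A\zeta,S\zeta)\asymp\|w\|_1^2+\|\zeta\|_2^2,
\qquad\text{so that }E(0)\le C\varepsilon^2 .
\]
Test the first equation with $Sw\in H_n$. By the second equation, the memory
term is
\[
\kappa(A\zeta,Sw)=\frac\kappa2\frac{d}{dt}(A\zeta,S\zeta)
+\lambda\kappa(A\zeta,S\zeta).
\]
Dropping $\beta\gamma(w,Sw)\ge0$ and using Proposition \ref{pr:coercive}, we
obtain
\begin{equation}\label{eq:energy}
\frac12E'+\lambda E+c_0\|w\|_2^2\le\|R(w)\|\,\|Sw\| .
\end{equation}
By Proposition \ref{pr:R} and \eqref{eq:equiv}, there is $r\in(0,1]$,
independent of $n$, such that $E\le r^2$ and $\varepsilon\le r$ imply
$\|w\|_1\le1$ and $\|R(w)\|\|Sw\|\le\frac{c_0}2\|w\|_2^2$. Choose
$\varepsilon_0\le r$ so small that $E(0)<r^2$. As long as $E\le r^2$, we have
$E'+2\lambda E+c_0\|w\|_2^2\le0$. Hence $E$ never reaches $r^2$, the Galerkin
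solution is global, $\|w\|_1\le1$ at all times, and
\begin{equation}\label{eq:bound}
e^{2\lambda t}\big(\|w(t)\|_1^2+\|\zeta(t)\|_2^2\big)
+\int_0^te^{2\lambda s}\|w(s)\|_2^2\,ds\le C\varepsilon^2
\qquad\text{for all }t\ge0 .
\end{equation}

\medskip
\noindent\textbf{Step 2.} (Passage to the limit). By \eqref{eq:bound} and
Proposition \ref{pr:R}, $R(w_n)$ is bounded in $L^2(0,T;H)$ for every $T$. By
the equation, so is $w_n'$. Along a subsequence, $w_n\rightharpoonup w$ in every
$W_T$ and, by compactness, $(w_n,\nabla w_n)\to(w,\nabla w)$ almost everywhere.
The bounded sequence $R(w_n)$ then converges to $R(w)$ almost everywhere, hence
weakly in $L^2(0,T;H)$. The second equation, solved by variation of constants,
shows that $\zeta_n$ converges weakly in $H^1(0,T;D(A))$ to a limit $\zeta$. In
particular, $w_n(t)\rightharpoonup w(t)$ in $V$ and
$\zeta_n(t)\rightharpoonup\zeta(t)$ in $D(A)$ for every $t\ge0$. Testing with
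each $\phi_j$ and letting $n\to\infty$, we see that $(w,\zeta)$ solves
\eqref{eq:sys}. Thus $y=w+y_\infty$ is a strong solution. The bounds
$\|w\|_1\le1$ and \eqref{eq:bound} persist by weak lower semicontinuity.

\medskip
\noindent\textbf{Step 3.} (The estimates). The decay \eqref{eq:decay} follows
from \eqref{eq:bound} and \eqref{eq:v}. Let $\nu\in(0,\lambda)$. By
\eqref{eq:bound} and \eqref{eq:decay}, the norm of $\widetilde w$ in
$L^\infty(0,\infty;V)$ and the norms of $\widetilde w$, $\widetilde v$ and
$e^{\nu t}\zeta$ in $L^2(0,\infty;D(A))$ are at most $C_\nu\varepsilon$. The
time derivatives are controlled by these norms, because \eqref{eq:sys} and
Proposition \ref{pr:R} give $\|w_t\|\le C(\|w\|_2+\|\zeta\|_2)$, while
$v_t=w-\lambda v$. Finally, \eqref{eq:agmon} gives
\[
\|\widetilde w\|_{L^{6(\delta+1)}}^{2(\delta+1)}
\le\|\widetilde w\|_{L^\infty}^{2\delta}\|\widetilde w\|_{L^6}^2
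\le C\|\widetilde w\|_1^{2\delta}\|\widetilde w\|_2^2 ,
\]
and the time integral of the right-hand side is at most
$C\varepsilon^{2(\delta+1)}$. This proves \eqref{eq:norms}.
\end{proof}

\begin{Remark}\label{rem:compare}
To recover the formulation of \cite[Theorems 5.5 and 5.6]{ABM}, fix
$\nu\in(0,\lambda)$ and take
\[
K(\widetilde w,\widetilde v)=-kP\widetilde w,\qquad
\overline M=\frac1{2C_\nu},\qquad \rho_3=C_\nu\varepsilon_0 .
\]
If $0<\rho<\rho_3$ and both $\|y_\infty\|_{H^2}$ and
$\|y_0-y_\infty\|_{H^1_0}$ are at most $\overline M\rho$, then
$\varepsilon\le\rho/C_\nu\le\varepsilon_0$. So the left-hand side of
\eqref{eq:norms} is at most $\rho$, and \eqref{eq:decay} gives decay at the rate
$\nu$. In \cite[Theorem 5.6]{ABM} the feedback is printed as a linear operator
applied to $y$, although the proof there applies it to $y-y_\infty$, as we do.
Appendix \ref{app} shows that a feedback linear in $y$ is also possible.
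\end{Remark}

\begin{Remark}
No control improves the rate in \eqref{eq:decay}, unless $y_\infty$ is harmonic
in $\Omega\setminus\overline\Oc$. Indeed, suppose that a strong solution
satisfies $\|w\|_1+\|v\|_2=O(e^{-\mu t})$ with $\mu>\lambda$. Then
$\|R(w)\|_{L^1}=O(e^{-\mu t})$ by \eqref{eq:split}. For
$\varphi\in C_c^\infty(\Omega\setminus\overline\Oc)$, \eqref{eq:sys} and
\eqref{eq:v} give
\[
\frac{d}{dt}(w,\varphi)=\frac\kappa\lambda e^{-\lambda t}(Ay_\infty,\varphi)
+O(e^{-\mu t}),
\]
and integration over $(t,\infty)$ forces $(Ay_\infty,\varphi)=0$. The last
estimate of \cite[Theorem 5.5]{ABM} is printed for
$(\widetilde w,\widetilde v)$, which would mean the rate $2\nu$ for $(w,v)$. In
that form it follows from \eqref{eq:decay} if $2\nu\le\lambda$, and fails in
general otherwise. It is to be read for $(w,v)$, as in
\cite[Theorem 5.6]{ABM}.
\end{Remark}

\appendix
\section{A feedback independent of the steady state}\label{app}
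We replace $Py_\infty$ in the feedback by an estimate $\theta(t)$ computed from
the past of $y$. Dynamic feedbacks that leave unknown equilibria in place are a
familiar device; compare the washout filters of \cite{HLA}.

\begin{Proposition}
There is a linear operator $\Kf$ satisfying \eqref{eq:causal}, independent of
$f_\infty$, $y_\infty$ and $y_0$, and with values vanishing outside $\Oc$, such
that Theorem \ref{th:main} holds, with other constants, for the feedback
$\chi u=\Kf y$.
\end{Proposition}

\begin{proof}
Let $L=(\eta+\kappa/\lambda)A+\beta\gamma I$ and $B=2\lambda L^{-1}P$, and note
that $BA$ extends to a bounded operator on $H$. Given $y$, with memory variable
$z$, define $\Kf y=\chi u$ by
\begin{equation}\label{eq:filter}
\begin{gathered}
u=-k(Py-\theta),\qquad\theta=By+h,\\
h'+2\lambda\theta=B(\eta Ay+\kappa Az+\beta\gamma y-\chi u),\qquad h(0)=0,
\end{gathered}
\end{equation}
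where $h(t)\in H_N$. The differential equation says that $h'+(2\lambda+kB\chi)h$
equals a bounded linear function of $(y(t),z(t))\in H\times H$. On $H_N$, the
operators $B$ and $P\chi$ are symmetric and positive definite, the second by
\eqref{eq:uc}. Their product $B\chi$ therefore has positive eigenvalues. So $h$
is obtained from $y$ by convolutions with exponentially decaying kernels, which
proves \eqref{eq:causal}. Uniqueness follows from Proposition \ref{pr:unique}.

If $y$ solves \eqref{eq:GBHE}, the differential equation in \eqref{eq:filter} is
equivalent to $\theta'+2\lambda\theta=B(f_\infty-F(y))$. By \eqref{eq:steady},
the right-hand side equals $2\lambda Py_\infty-BR(w)$. With
$\xi=\theta-Py_\infty$, the closed loop is thus equivalent to \eqref{eq:sys}
together with
\[
u=-kPw+k\xi,\qquad\xi'+2\lambda\xi=-BR(w),\qquad\xi(0)=By_0-Py_\infty .
\]
Add $\xi\in H_N$ to the Galerkin unknowns. The right-hand side of
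\eqref{eq:energy} gains the term
$k(\chi\xi,Sw)\le\frac{c_0}2\|w\|_2^2+\frac{b\lambda}2\|\xi\|^2$, where $b$ is a
large constant. Hence $\widehat E=E+b\|\xi\|^2$ satisfies
$\widehat E(0)\le C\varepsilon^2$ and
\[
\frac12\widehat E'+\lambda\widehat E+\frac{c_0}2\|w\|_2^2
+\frac{b\lambda}2\|\xi\|^2\le C\|R(w)\|\big(\|w\|_2+\|\xi\|\big).
\]
When $\widehat E$ and $\varepsilon$ are small, Proposition \ref{pr:R} bounds the
right-hand side by $\frac{c_0}4\|w\|_2^2+\frac{b\lambda}4\|\xi\|^2$. The
argument of Step 1 then gives $\|w\|_1\le1$, \eqref{eq:bound} and
$\int_0^\infty e^{2\lambda t}\|\xi\|^2\,dt\le C\varepsilon^2$. In Step 2,
$\xi_n$ converges weakly in $H^1(0,T;H_N)$, since it solves a fixed linear
equation with source $-BR(w_n)$. In Step 3, the bound for $\|w_t\|$ gains the
term $k\|\xi\|$, which has just been estimated. The rest is unchanged.
\end{proof}

\begin{thebibliography}{99}

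\bibitem{Ag} S.~Agmon, \emph{Lectures on elliptic boundary value problems}, AMS
Chelsea Publishing, Providence, RI, 2010.

\bibitem{ABM} W.~Akram, M.~Bag and M.~T. Mohan, \emph{Feedback stabilizability
of a generalized Burgers-Huxley equation with kernel around a non-constant
steady state}, arXiv:2503.21887 (2025).

\bibitem{ABM-NS} W.~Akram, M.~Bag and M.~T. Mohan, \emph{Stabilizability of 2D
and 3D Navier-Stokes equations with memory around a non-constant steady state},
arXiv:2502.00517 (2025).

\bibitem{AM} W.~Akram and D.~Mitra, \emph{Local stabilization of viscous Burgers
equation with memory}, Evol. Equ. Control Theory \textbf{11} (2022), 939--973.

\bibitem{CT} J.-M. Coron and E.~Tr\'elat, \emph{Global steady-state
controllability of one-dimensional semilinear heat equations}, SIAM J. Control
Optim. \textbf{43} (2004), 549--569.

\bibitem{HLA} M.~A. Hassouneh, H.-C. Lee and E.~H. Abed, \emph{Washout filters
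in feedback control: benefits, limitations and extensions}, ISR Technical Report
2004-16, University of Maryland, 2004.

\bibitem{KMR} A.~Khan, S.~Mahajan and S.~S. Rodrigues, \emph{Dynamic
output-based feedback stabilizability for linear parabolic equations with
memory}, arXiv:2504.20235 (2025).

\bibitem{LM} J.-L. Lions and E.~Magenes, \emph{Non-homogeneous boundary value
problems and applications}, Vol.~I, Springer, 1972.

\bibitem{PBB} A.~Patel, M.~M. Bapu and M.~Biswas, \emph{Approximate
controllability of the generalized Burgers-Huxley equation in one dimension},
arXiv:2606.31968 (2026).

\bibitem{Si} J.~Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat.
Pura Appl. (4) \textbf{146} (1987), 65--96.

\bibitem{SK} S.~P. Singh and S.~Kundu, \emph{Global stabilization and finite
element analysis of the viscous Burgers' equation with memory subject to Neumann
boundary feedback control}, arXiv:2602.01321 (2026).

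\bibitem{X1} S.~Xiang, \emph{Quantitative rapid and finite time stabilization of
the heat equation}, arXiv:2010.04696 (2020).

\bibitem{X2} S.~Xiang, \emph{Small-time local stabilization of the two
dimensional incompressible Navier-Stokes equations}, arXiv:2010.13696 (2020).

\end{thebibliography}

\end{document}
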